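# A Short Complexity Proof for High-Order Large-Step Interior Point Algorithms for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Zhao's iteration bounds for two high-order large-step interior point algorithms. The setting is a monotone linear complementarity problem, a neighborhood of the central trajectory of radius at least one, and a strictly feasible starting point in that neighborhood. One induction bounds the truncation error of the power series, and convexity of the squared distance then gives the progress of a step. The bounds have explicit constants, and one of Zhao's exponents is lowered from $(\nu+2)/\nu$ to $(\nu+1)/\nu$, where $\nu$ is the order of the algorithm.

**Key Words:** Interior point algorithm, Power series, Large neighborhood, Convexity, Complexity, Linear complementarity problem.

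**Abbreviated Title:** A short proof for high-order large-step algorithms.

**AMS subject classifications:** 90C33, 90C51, 90C60.

## 1. Introduction

Power series were used to improve the complexity bounds of interior point methods by Monteiro, Adler and Resende [5], and then, in wide neighborhoods, by Hung and Ye [1]. Zhao [8] analysed two such algorithms for monotone linear complementarity problems in neighborhoods whose radius grows with the dimension (see [9] for the journal version). Later high-order methods, such as those of Potra [7], use different iterations. The present paper gives a shorter proof of Zhao's final results, Theorems 7.1 and 6.5 of [8].

For a strictly feasible point $z=(x,s)\in R^{2n}$ and $\mu>0$, put $u=(xs/\mu)^{1/2}$ and

$$\delta(z,\mu)=\|u-u^{-1}\|_2,\qquad \zeta(z,\mu)=\|u^{-1}\|_\infty .$$

The distance $\delta$ is due to Jansen et al. [2]. Both algorithms start in, and remain in, the neighborhood $\delta\le\beta n^\tau$, where $\beta>0$ and $\tau\ge0$ are constants. An iteration minimizes $\delta$ along a polynomial curve of order $\nu$, and then lowers $\mu$ as far as the neighborhood allows. The second algorithm also enforces $\zeta\le\zeta_*$.

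Assume $\beta n^\tau\ge1$, and let $\omega=\max\{\tau,1/2\}$. We prove that the first algorithm reaches $x^Ts\le\epsilon$ within

$$O\Big(\min\big\{\zeta_u^{\frac{\nu+1}{\nu}}n^\omega,\ \zeta_u^{\frac{\nu-1}{\nu}}n^{\frac\tau\nu+\omega}\big\}\ln(n\mu_0/\epsilon)\Big) \tag{1.1}$$

iterations, where $\mu_0$ is the initial parameter and $\zeta_u\ge1$ bounds $\zeta$ at the iterates. For $\zeta_*\ge\sqrt2$, the bound for the second algorithm is

$$O\Big(\zeta_*^{\frac{\nu-1}{\nu}}n^{\frac\tau\nu+\omega}\ln(n\mu_0/\epsilon)\Big). \tag{1.2}$$

The $O$-notation refers to small $\epsilon$ (it suffices that $\epsilon\le\mu_0/2$), and its constants depend only on $\beta$ and $\tau$. Theorems 4.4 and 5.1 give explicit bounds for every $\epsilon>0$. The statements in [8] assume $\beta n^\tau>12/5$ and $\zeta_*\ge5$, and have $\zeta_u^{(\nu+2)/\nu}$ in the first term of (1.1). They therefore follow from ours.

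The main idea is to work with $v=u^2$, in which $\delta^2$ is a convex function. A step of length $\alpha$ with truncation error $r$ takes $v$ to

$$(1-\alpha)v+\alpha\,(e+r/\alpha),$$

where $e$ is the vector of ones. If $r/\alpha$ is small, this is a convex combination of $v$ and a nearly central point. That one observation gives both the decrease of $\delta$ and the constraint on $\zeta$. It replaces the splitting of coordinates in [8, Lemma 6.2] and the case analysis in [8, Lemma 6.4]. We also need no perturbation estimates for square roots and no Catalan numbers.

Several ingredients are not new. The scaled recursion in Lemma 4.1 is that of [8, Lemma 4.3] and [1], and we sum it by the classical method of majorants. Zhao uses convexity along the error-free segment $(1-\alpha)v+\alpha e$ in [8, Lemma 4.2]. Letting the centering term absorb the error is standard for wide neighborhoods [3], [4], and $\delta^2$ is studied along first-order steps in [6]. Lemma 4.3 is a version of two estimates that [8] quotes from an earlier report. All of these are proved below in the form we need. Our comparisons refer to the text of [8]; we have not had access to [9].

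Section 2 fixes the notation. Section 3 states the first algorithm, and Section 4 bounds its complexity. Section 5 treats the second algorithm, and Section 6 derives (1.1) and (1.2).

## 2. Notations

Products, powers, absolute values and inequalities of vectors are componentwise. We write $\langle a\rangle$ for the sum of the components of $a$. Throughout,

$$\Delta=\beta n^\tau\ge1,\qquad L=\max\Big\{0,\ \ln\frac{(\Delta+\sqrt n)^2\mu_0}{\epsilon}\Big\}.$$

For $v>0$ define

$$\Psi(v)=\langle v+v^{-1}-2e\rangle=\langle (v-e)^2v^{-1}\rangle .$$

This function is convex, $\Psi(e)=0$, and $\delta(z,\mu)^2=\Psi(xs/\mu)$. The identity $|u-u^{-1}|=|u-e|+|u^{-1}-e|$ gives

$$\zeta(z,\mu)\le\delta(z,\mu)+1,\qquad \|u\|_2\le\delta(z,\mu)+\sqrt n. \tag{2.1}$$

## 3. The first algorithm

Let $b\in R^n$, and let $M\in R^{n\times n}$ satisfy $x^TMx\ge0$ for all $x$. The problem is to find $z=(x,s)$ with

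$$s=Mx+b,\qquad x,s\ge0,\qquad \langle xs\rangle=0. \tag{LCP}$$

A point is *strictly feasible* if $s=Mx+b$ and $x,s>0$. Given such a point, $\mu>0$ and an integer $\nu\ge1$, define $z_k=(x_k,s_k)$ for $1\le k\le\nu$ by $s_k=Mx_k$ and

$$sx_1+xs_1=\mu e-xs,\qquad sx_k+xs_k=-\sum_{i=1}^{k-1}x_is_{k-i}\quad(k\ge2). \tag{3.1}$$

These systems have unique solutions because $\mathrm{diag}(x^{-1}s)+M$ is positive definite. The search curve is

$$z(\alpha)=(x(\alpha),s(\alpha))=z+\sum_{k=1}^\nu\alpha^kz_k ,$$

and it satisfies $s(\alpha)=Mx(\alpha)+b$ for all $\alpha$.

**Algorithm 3.1** (Zhao [8]): The input is $\epsilon>0$, a strictly feasible $z^{[0]}$, and $\mu_0>0$ with $\delta(z^{[0]},\mu_0)\le\Delta$. For $k=0,1,\ldots$ perform the following steps.

*Step 1:* Form the curve $z(\alpha)$ at $(z^{[k]},\mu_k)$. Set $z^{[k+1]}=z(\alpha_k)$, where $\alpha_k$ minimizes $\delta(z(\alpha),\mu_k)$ over the $\alpha\ge0$ with $z(\alpha)>0$.

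*Step 2:* Let $\mu_{k+1}$ be the least $\mu\in(0,\mu_k)$ with $\delta(z^{[k+1]},\mu)\le\Delta$. Stop if $\langle x^{[k+1]}s^{[k+1]}\rangle\le\epsilon$. #

**Remark:** The display of this algorithm in [8] shows the case $\tau=1/2$, while the theorems there concern general $\tau$. The minimum in Step 1 exists: unless the curve is constant, some component of $x(\alpha)s(\alpha)$ is a nonconstant polynomial, and $\delta\to\infty$ whenever a component tends to $0$ or $\infty$. Lemma 4.3 shows that Step 2 is well defined. #

## 4. Complexity of the first algorithm

We first consider one iteration. Let $z$ be strictly feasible, with

$$\delta(z,\mu)\le\Delta,\qquad \zeta(z,\mu)\le Z,\qquad Z\ge1 .$$

We use trial steps of the form

$$\alpha=\frac{t}{4Z\Delta},\qquad 0\le t\le1, \tag{4.1}$$

so that $\alpha\le1/4$. Put $v=xs/\mu$ and $v(\alpha)=x(\alpha)s(\alpha)/\mu$. By (3.1), the terms of degrees $2,\ldots,\nu$ in $v(\alpha)$ cancel. Hence $v(\alpha)=w+r$, where

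$$w=(1-\alpha)v+\alpha e,\qquad r=\mu^{-1}\sum_{\substack{1\le i,j\le\nu\\ i+j>\nu}}\alpha^{i+j}x_is_j .$$

Since $v\ge Z^{-2}e$ and $Z\ge1$, we have $w\ge Z^{-2}e$.

**Lemma 4.1:** *For every step (4.1), the point $z(\alpha)$ is strictly feasible, $v(\alpha)\ge\frac34Z^{-2}e$, and*

$$\|r\|_1\le\frac{t^{\nu+1}}{4Z^2}=\alpha\,\frac{t^\nu\Delta}{Z}. \tag{4.2}$$

**Proof:** Let $\sigma=1/(4Z\Delta)$, and define

$$p_k=\sigma^kux^{-1}x_k,\qquad q_k=\sigma^kus^{-1}s_k,\qquad \eta_k=\|p_k+q_k\|_2 .$$

Then $p_iq_j=\sigma^{i+j}x_is_j/\mu$, and (3.1) reads

$$p_1+q_1=\sigma(u^{-1}-u),\qquad p_k+q_k=-u^{-1}\sum_{i=1}^{k-1}p_iq_{k-i}\quad(k\ge2).$$

Monotonicity of $M$ gives $\langle p_kq_k\rangle\ge0$, so $\|p_k\|_2,\|q_k\|_2\le\eta_k$. By the Cauchy–Schwarz inequality, $\|p_iq_j\|_2\le\|p_iq_j\|_1\le\eta_i\eta_j$. Thus

$$\eta_1\le\frac1{4Z},\qquad \eta_k\le Z\sum_{i=1}^{k-1}\eta_i\eta_{k-i}\quad(k\ge2).$$

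Adding these inequalities shows that the sums $S_m=\eta_1+\cdots+\eta_m$, with $S_0=0$, satisfy

$$S_{m+1}\le\frac1{4Z}+ZS_m^2\qquad(0\le m<\nu).$$

By induction, $S_\nu\le1/(2Z)$. Since $r$ is the sum of the terms $t^{i+j}p_iq_j$ with $i,j\le\nu<i+j$, we get $\|r\|_1\le t^{\nu+1}S_\nu^2$, which proves (4.2).

It follows that $v(\alpha)=w+r\ge\frac34Z^{-2}e$ for all $t\in[0,1]$. So no component of $z(\alpha)$ vanishes on this interval, and $z(\alpha)>0$ by continuity. #

**Lemma 4.2:** *Suppose that $t\in(0,1]$ satisfies*

$$\text{(a)}\quad t^\nu\le\frac{Z}{2\Delta}\qquad\text{or}\qquad\text{(b)}\quad t^\nu\le\frac{\Delta}{3Z^3}.$$

*Then $\delta(z(\alpha),\mu)\le\Delta-t/(16Z)$. In case (a) we also have $\zeta(z(\alpha),\mu)\le\max\{Z,\sqrt2\}$.*

**Proof:** (a) Write $v(\alpha)=(1-\alpha)v+\alpha y$ with $y=e+r/\alpha$. By (4.2), $\|y-e\|_1\le1/2$. Hence $y\ge e/2$, which gives $v(\alpha)\ge\min\{Z^{-2},1/2\}e$ and so the bound on $\zeta$. Moreover, $\Psi(y)\le2\|y-e\|_2^2\le1/2\le\Delta^2/2$. By convexity,

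$$\Psi(v(\alpha))\le(1-\alpha)\Psi(v)+\alpha\Psi(y)\le(1-\alpha/2)\Delta^2 .$$

(b) Convexity gives $\Psi(w)\le(1-\alpha)\Delta^2$. The components of $w^{-1}v(\alpha)^{-1}$ lie in $(0,\frac43Z^4]$, so by (4.2),

$$\Psi(v(\alpha))-\Psi(w)=\big\langle r\,\big(e-w^{-1}v(\alpha)^{-1}\big)\big\rangle\le\tfrac43Z^4\|r\|_1\le\tfrac49\alpha\Delta^2 .$$

Again $\Psi(v(\alpha))\le(1-\alpha/2)\Delta^2$.

In both cases, taking square roots gives $\delta(z(\alpha),\mu)\le(1-\alpha/4)\Delta=\Delta-t/(16Z)$. #

The next lemma turns this decrease into an iteration count. It does not depend on how Step 1 is carried out.

**Lemma 4.3:** *Let $0<\gamma\le1$, and suppose that Step 1 always achieves $\delta(z^{[k+1]},\mu_k)\le\Delta-\gamma$. Then Step 2 is well defined, and the algorithm stops within $1+2\gamma^{-1}(\Delta+\sqrt n)L$ iterations.*

**Proof:** Put $\rho=\gamma/(\Delta+\sqrt n)\le1$ and $u=(x^{[k+1]}s^{[k+1]}/\mu_k)^{1/2}$. By (2.1),

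$$\delta\Big(z^{[k+1]},\frac{\mu_k}{1+\rho}\Big)=\frac{\|u-u^{-1}+\rho u\|_2}{\sqrt{1+\rho}}\le\Delta-\gamma+\rho(\Delta+\sqrt n)=\Delta .$$

Since $\delta(z^{[k+1]},\mu)$ is continuous in $\mu$ and tends to infinity as $\mu\to0$, the number $\mu_{k+1}$ exists, and $\mu_{k+1}\le\mu_k/(1+\rho)\le\mu_k\exp(-\rho/2)$. Using (2.1) again,

$$\langle x^{[k]}s^{[k]}\rangle\le(\Delta+\sqrt n)^2\mu_k\le(\Delta+\sqrt n)^2\mu_0\exp(-k\rho/2).$$

This is at most $\epsilon$ once $k\ge2L/\rho$. #

**Theorem 4.4:** *Let $\Delta\ge1$, and let $\zeta_u\ge1$ satisfy $\zeta(z^{[k]},\mu_k)\le\zeta_u$ for all $k$. For every $\nu\ge1$ and $\epsilon>0$, Algorithm 3.1 finds a strictly feasible point with $\langle xs\rangle\le\epsilon$ within*

$$1+96\min\big\{\zeta_u^{\frac{\nu+1}{\nu}},\ \zeta_u^{\frac{\nu-1}{\nu}}\Delta^{\frac1\nu}\big\}(\Delta+\sqrt n)L$$

*iterations.*

**Proof:** By (2.1), $Z=\min\{\zeta_u,2\Delta\}$ bounds $\zeta$ at every iterate. The line search does at least as well as any trial step. So for any $t$ allowed in Lemma 4.2, Lemma 4.3 applies with $\gamma=t/(16Z)$, and the number of iterations is at most

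$$1+32\,(Z/t)(\Delta+\sqrt n)L. \tag{4.3}$$

The choice $t^\nu=Z/(2\Delta)\le1$ satisfies (a), and gives $Z/t\le2Z^{\frac{\nu-1}{\nu}}\Delta^{\frac1\nu}$. The choice $t^\nu=1/(3Z)$ satisfies (a) if $Z^2\ge\Delta$ and (b) if $Z^2\le\Delta$, and gives $Z/t\le3Z^{\frac{\nu+1}{\nu}}$. Since $Z\le\zeta_u$, the theorem follows. #

## 5. The second algorithm and its complexity

**Algorithm 5.1** (Zhao [8]): Fix $\zeta_*$, and assume that the starting point also satisfies $\zeta(z^{[0]},\mu_0)\le\zeta_*$. Run Algorithm 3.1 with the additional constraint $\zeta(z(\alpha),\mu_k)\le\zeta_*$ in the minimization of Step 1. #

**Theorem 5.1:** *Let $\Delta\ge1$ and $\zeta_*\ge\sqrt2$. For every $\nu\ge1$ and $\epsilon>0$, Algorithm 5.1 finds a strictly feasible point with $\langle xs\rangle\le\epsilon$ within*

$$1+64\,\zeta_*^{\frac{\nu-1}{\nu}}\Delta^{\frac1\nu}(\Delta+\sqrt n)L$$

*iterations.*

**Proof:** Lowering $\mu$ lowers $\zeta(z,\mu)$, so $\zeta\le\zeta_*$ at every iterate. By (2.1) we may take $Z=\min\{\zeta_*,2\Delta\}\ge\sqrt2$. For $t^\nu=Z/(2\Delta)$, Lemma 4.2(a) gives $\zeta(z(\alpha),\mu_k)\le Z\le\zeta_*$, so the trial step satisfies the additional constraint. Hence (4.3) holds, with $Z/t\le2\zeta_*^{\frac{\nu-1}{\nu}}\Delta^{\frac1\nu}$. #

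## 6. Conclusion

We now put the bounds in the form used in [8].

**Theorem 6.1:** *Let (LCP) be monotone, let $\nu\ge1$ and $\beta n^\tau\ge1$, and let $0<\epsilon\le\mu_0/2$. The number of iterations of Algorithm 3.1 is bounded by (1.1), where $\zeta_u\ge1$ is any upper bound on $\zeta$ at its iterates. If $\zeta_*\ge\sqrt2$, the number of iterations of Algorithm 5.1 is bounded by (1.2). The implied constants depend only on $\beta$ and $\tau$.*

**Proof:** We have $\Delta+\sqrt n\le(1+\beta)n^\omega$ and $\Delta^{1/\nu}\le(1+\beta)n^{\tau/\nu}$. Since $2\omega\ge1$ and $\mu_0/\epsilon\ge2$,

$$L\le2\ln(1+\beta)+2\omega\ln(n\mu_0/\epsilon)=O(\ln(n\mu_0/\epsilon)).$$

Substitute these estimates in Theorems 4.4 and 5.1. #

**Remarks:**

i) As $\zeta_u^{(\nu+1)/\nu}\le\zeta_u^{(\nu+2)/\nu}$, Theorem 6.1 contains Theorems 7.1 and 6.5 of [8].

ii) The condition on $\epsilon$ serves only to abbreviate $L$ as $O(\ln(n\mu_0/\epsilon))$. The estimates (4.10) and (4.11) of [8] lead to the same logarithm $L$, up to an additive constant, and the same abbreviation is made there.

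iii) If $3\zeta_u^3\le\Delta$, then $t=1$ satisfies Lemma 4.2(b). In that case (4.3) bounds the iterations of Algorithm 3.1 by $1+32\,\zeta_u(\Delta+\sqrt n)L$, even for $\nu=1$.
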